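\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE Efficient Identification of High-Dimensional\\[2mm] Linear Dynamical Systems without Mixing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sparse linear dynamical systems are a basic model for large networks of interacting variables. The known polynomial-time guarantees for learning them from one short trajectory require a margin of stability or a special unit root structure. This paper removes that requirement. We consider $d$-dimensional Gaussian systems whose transition matrix has bounded powers and a bounded number of non-zero entries in each row. An estimator is proposed which attains any fixed accuracy from $O(\log d)$ observations in $d^{2+o(1)}$ operations. The eigenvalues may lie anywhere in the closed unit disc, and no incoherence or restricted eigenvalue condition is imposed. The order $\log d$ is optimal, although our constants are exponential in the sparsity and in the bound on the powers. Furthermore, we show that on the same class the Lasso and the Dantzig selector need $d^{\Omega(1)}$ observations, however they are tuned.
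\end{abstract}

\section{Introduction}

Learning a linear dynamical system from a single trajectory is a central problem in the theory of learning from dependent data; see Ziemann et al.\ (2023) for an introduction. A main finding of this theory is that mixing is unnecessary. Least squares remains accurate when the transition matrix has eigenvalues on the unit circle; see Simchowitz et al.\ (2018) and Sarkar and Rakhlin (2019). Such eigenvalues occur whenever the dynamics conserve a quantity, as in transport, consensus and undamped oscillation.

Least squares, however, needs a trajectory longer than the dimension $d$. For a sparse system one hopes that a length of order $\log d$ is enough, and $\ell_1$-regularized estimators achieve this when the system forgets its past quickly. Their guarantees degenerate as the stability margin tends to zero. Fattahi et al.\ (2019) asked whether this is an artifact of the analysis or is inherent in sparse system identification. Faradonbeh et al.\ (2018) also left the sparse case open in their study of unstable systems.

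We answer this question for systems of bounded sparsity whose transition matrix has bounded powers. The loss is real for the standard $\ell_1$-regularized estimators. It is not inherent in the problem, even if only nearly quadratic computing time is allowed.

The following notation is used. We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the spectral norm of a matrix. For a vector $v$, $\|v\|_1$ is the $\ell_1$ norm, $\supp v$ the support and $\|v\|_0$ its size. For a matrix, $\|\cdot\|_l$ is the norm induced by $\ell_l$. The coordinate vectors are $e_1,\dots,e_d$, and $^\top$ is the transpose without conjugation. For a complex number $b\neq0$ let $\sgn b=b/|b|$, and let $\sgn 0=0$. The imaginary unit is $\im$.

We observe $X_1,\dots,X_n\in\mathbb R^d$, $d\geq2$, generated by
\begin{equation}\label{eq.model}
X_t=AX_{t-1}+\eps_t,\qquad X_0=0,
\end{equation}
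where the $\eps_t$ are independent $N(0,\Sigma)$ vectors. Both $A$ and $\Sigma$ are unknown, and $a_i=A^\top e_i$ denotes the $i$th row of $A$. For a known $K\geq1$ we assume
\begin{equation}\label{eq.ass}
\max_{0\leq t\leq n}\|A^t\|\leq K,\qquad K^{-2}I\preceq\Sigma\preceq I.
\end{equation}
The first condition is marginal stability in the sense of Lyapunov, required only over the observation period. It holds with $K=1$ whenever $\|A\|\leq1$, in particular for orthogonal and doubly stochastic matrices. It also holds for every diagonalizable matrix of spectral radius at most one, with $K$ the condition number of an eigenbasis. The process need not have a stationary distribution, and $\Sigma$ need not be sparse.

\section{Different Stability Conditions for Sparse Linear Systems}

This section reviews the available guarantees when each row of $A$ has at most $s$ non-zero entries. Many concern the row-wise Lasso
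\begin{equation}\label{eq.lasso}
\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^d}\ \sum_{t=1}^{n-1}(X_{t+1,i}-\beta^\top X_t)^2+\lambda\sum_{j=1}^d\mu_j|\beta_j|,\qquad\lambda>0,
\end{equation}
where either $\mu_j=1$ or, in the standardized version, $\mu_j=(\sum_{t=1}^n X_{t,j}^2)^{1/2}$.

Bento et al.\ (2010), Basu and Michailidis (2015) and Kock and Callot (2015) analyze $\ell_1$-penalized least squares for stable systems. The sample size required by Basu and Michailidis grows polynomially with the condition number of the spectral density. Han et al.\ (2015) use a Dantzig-type estimator, and their bound contains the factor $1/(1-\|A\|)$. Fattahi et al.\ (2019) assume a bound $C\rho^t$, $\rho<1$, on the powers of the transition matrix, together with an incoherence condition. Their sample size depends on $C/(1-\rho)$. None of these bounds is uniform over the class \eqref{eq.ass}. Strict stability is also the standing assumption in the more recent work on structured systems reviewed by Ruwanpathirana et al.\ (2026).

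Stability can be avoided in some special settings. Fattahi and Sojoudi (2018) use many independent trajectories. Mei and Shi (2024) analyze the Lasso for unit root regressors whose differences are weakly dependent. That setting excludes eigenvalues spread around the unit circle, as for a long cyclic shift.

Another possibility is to minimize the residual sum of squares over all supports of size $s$. Mixing-free arguments can then be combined with a union bound; see Ziemann et al.\ (2023). This search takes about $d^{s+1}$ operations for the whole matrix. To our knowledge, no earlier method for the class \eqref{eq.ass} combines polylogarithmic sample size with a running time whose exponent is independent of $s$. Bresler (2015) obtained a guarantee of this form for Ising models without correlation decay, from independent samples.

In regression, exhaustive search can sometimes be restricted to connected sets of a thresholded correlation graph. This is the graphlet screening of Jin et al.\ (2014); Iakovidis and Pensia (2026) use a related search for sparse principal components. Kelner et al.\ (2023) deal with sparse near-dependencies by adding combinations of covariates as new features. Our estimator shares both ideas. Sample correlations cannot guide the search here, however. The sample correlation of two independent random walks does not tend to zero (Phillips, 1986), so the thresholded graph is dense already for $A=I$.

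\section{An Estimator for Marginally Stable Systems}

We first construct a test of dependence between small groups of coordinates which is not misled by spurious correlation. We then use it to assemble a short list of candidate supports.

Fix a sparsity $s\geq1$, an accuracy $\alpha\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. With a sufficiently large absolute constant $C_0$, let
\begin{equation}\label{eq.par}
L=\log(d/\delta),\qquad W=\lceil\alpha^{-2}\exp(C_0s^2K^4)\rceil,\qquad m=\lceil W^{34}L\rceil,\qquad N=Wm,\qquad n=2N.
\end{equation}
Put $\gamma=1-1/m$, $\omega=\exp(2\pi\im/m)$ and $\cZ=\{\gamma\exp(2\pi\im k/m^3):0\leq k<m^3\}$. The average of a function $f$ over $\cZ$ is denoted by $\av f$. The data enter only through the damped and tapered Fourier transform
\begin{equation}\label{eq.x}
x(z)=\frac{\sqrt{1-\gamma^2}}{N}\sum_{T=N+1}^{n}\ \sum_{t=1}^{T}z^{t-1}X_t,\qquad z\in\cZ.
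\end{equation}

A \emph{grid vector} is a vector $v\in m^{-2}\mathbb Z^d$ with $\|v\|_0\leq s$ and $\|v\|\leq K$. A \emph{filter} is a function $p(z)=u-zv$, where $u\in\{0,e_1,\dots,e_d\}$ and $v$ is a grid vector. Its support is $\supp u\cup\supp v$, and its output is $x_p(z)=p(z)^\top x(z)$. Its \emph{block} at $z$ is the vector $(x_p(z\omega^j))_{0\leq j<W}$. We clip outputs with the function $\chi(b)=\min(|b|,W^2)\sgn b$.

The filter $e_i-zv$ gives the residual of row $i$ for the coefficients $v$. For the true coefficients this residual is of order one, although its individual terms may be much larger. The following test detects such cancellation.

Let $(p,q)$ be an ordered pair of filters, with blocks $a$ and $b$ at $z$. We call $z$ an \emph{alarm} for $(p,q)$ if
\begin{equation}\label{eq.alarm}
\Big|\sum_{j=0}^{W-1}a_j\,\overline{\sgn b_j}\Big|\geq\frac{\|a\|_1+W}{2s}.
\end{equation}
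The pair is \emph{flagged} if
\begin{equation}\label{eq.flag}
\av{\mathbf 1\{z\text{ is an alarm for }(p,q)\}}>W^{-6}\qquad\text{or}\qquad\av{\re\chi(x_p)\overline{\chi(x_q)}}<-W^{-2}.
\end{equation}
Two disjoint sets of coordinates are \emph{linked} if some flagged pair has one filter supported in each of them. The estimator $\hat A$ is computed in two steps.

\begin{enumerate}
\item Start with the family $\cC$ of all singletons. Whenever $U,V\in\cC$ are disjoint and linked and $|U|+|V|\leq s+1$, add $U\cup V$ to $\cC$. No set is removed. Continue until nothing can be added. If $|\cC|$ exceeds $dn^{22s}$, stop and return $\hat A=0$.
\item Define the clipped loss $\ell(p)=\av{|\chi(x_p)|^2}$. The row $\hat a_i$ minimizes $\ell(e_i-zv)$ over all grid vectors $v$ for which $\{i\}\cup\supp v$ is contained in a member of $\cC$.
\end{enumerate}

\begin{thm}\label{thm.main}
There is an absolute constant $C$ such that the sample size in \eqref{eq.par} satisfies
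\[
n\leq\exp(Cs^2K^4)\,\alpha^{-70}\log(d/\delta),
\]
and $\hat A$ can be computed in at most $d^2n^{Cs}$ arithmetic operations. Under \eqref{eq.model} and \eqref{eq.ass}, with probability at least $1-\delta$,
\[
\|\hat a_i-a_i\|\leq\alpha\qquad\text{for every $i$ with }\|a_i\|_0\leq s.
\]
\end{thm}

For fixed $s,K,\alpha$ and $\delta$, the estimator thus uses $O(\log d)$ observations and $d^2(\log d)^{O(s)}$ operations. A sparse row is recovered even if the other rows are dense.

The proof rests on two consequences of bounded powers. First, the size of a filter's output can vary greatly with $z$, but a peak decays no faster than the reciprocal of the distance. Since the harmonic series diverges, no block is dominated by a few large terms, and alarms between independent filters are rare (Lemma~\ref{lem.peak}). Second, a bound at one point of the circle extends to a cone inside the disc. A contour deformation then shows that the clipped loss still identifies the coefficients (Lemma~\ref{lem.ident}).

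Thresholding converts the entrywise accuracy into graph recovery and into bounds in all induced norms. This argument is due to Bickel and Levina (2008) for covariance matrices, and to Krampe and Paparoditis (2020, Theorem 1) for transition matrices with sparse rows and columns.

\begin{cor}\label{cor.thr}
Suppose that every row of $A$ has at most $s$ non-zero entries, and let $\tilde A_{ij}=\hat A_{ij}\mathbf 1\{|\hat A_{ij}|>\alpha\}$. On the event of Theorem~\ref{thm.main} the following hold.
\begin{enumerate}
\item[(i)] If all non-zero entries of $A$ exceed $2\alpha$ in modulus, then $\tilde A$ and $A$ have the same support.
\item[(ii)] If every column of $A$ also has at most $s$ non-zero entries, then $\|\tilde A-A\|_l\leq2s\alpha$ for all $l\in[1,\infty]$.
\end{enumerate}
\end{cor}

\subsection{The effects of the system parameters on the bounds}

The spectral radius does not appear in Theorem~\ref{thm.main}. If $\|A^t\|\leq K\rho^t$, the same guarantee holds for every $\rho\leq1$.

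The dependence of the sample size on $d$ is optimal. Take $\Sigma=I$ and $A=e_1e_j^\top$ with an unknown $j\in\{2,\dots,d\}$. The Kullback--Leibler divergence of each trajectory law from the law with $A=0$ is at most $n/2$. An estimate of $a_1$ with error below $1/\sqrt2$ determines $j$. By Fano's inequality, achieving this with probability $1/2$ requires $n\geq\log(d-1)-2\log2$.

We do not claim optimality in the other parameters. The exponent of $\alpha$ has not been optimized. The exponential dependence on $s$ and $K$ arises because the block length $W$ enters Lemma~\ref{lem.peak} only through $\log W$. For systems with a large stability margin, the Lasso has much better guarantees in these parameters.

\section{Examples}

\subsection{Example 1}

The first example shows that a new estimator is needed. Let $\Sigma=I$ and
\begin{equation}\label{eq.ex}
\begin{aligned}
X_{t,1}&=(X_{t-1,2}-X_{t-1,3})/\sqrt2+\eps_{t,1},\\
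X_{t,j}&=X_{t-1,4}/\sqrt2+\eps_{t,j},&&j=2,3,\\
X_{t,j}&=X_{t-1,j+1}+\eps_{t,j},&&4\leq j<d,
\end{aligned}
\end{equation}
with $X_{t,d}=\eps_{t,d}$. A long delay line feeds two coordinates, and the first coordinate records their difference. Every row and column of $A$ has at most two non-zero entries. Also $\|Av\|^2=(v_2-v_3)^2/2+\sum_{j\geq4}v_j^2\leq\|v\|^2$. Hence Theorem~\ref{thm.main} applies with $s=2$ and $K=1$.

Call an estimate $\hat\beta$ of $a_1$ \emph{$\ell_1$-minimal} if it minimizes $\sum_j\mu_j|\beta_j|$ among all vectors with the same fitted values $(\beta^\top X_t)_{t<n}$. Every solution of \eqref{eq.lasso} has this property. So do the solutions of the square-root Lasso and of the Dantzig selector, for any positive tuning parameter, including a data-dependent one.

\begin{thm}\label{thm.lasso}
Consider \eqref{eq.ex} with $d$ sufficiently large and $\log d\leq n\leq d^{1/2000}$. Let the weights $\mu_j$ be either of the two choices in \eqref{eq.lasso}. With probability at least $0.9$, every $\ell_1$-minimal estimate satisfies $\hat\beta_2\leq0$ or $\hat\beta_3\geq0$. In particular, one of its entries has error at least $1/\sqrt2$.
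\end{thm}

Soft or hard thresholding cannot repair this error, because neither reverses the sign of an entry.

\subsection{Example 2}

Consider the controlled system $X_t=AX_{t-1}+BY_{t-1}+\eps_t$. Let $Y_0=0$, and let the observed inputs $Y_1,Y_2,\dots$ be independent standard Gaussian vectors, independent of the noise. The stacked vector $(X_t,Y_t)$ follows \eqref{eq.model} with transition matrix $\left(\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right)$. If the powers of $A$ are bounded by $K$, those of this matrix are bounded by $K(1+\|B\|)$. Theorem~\ref{thm.main} therefore identifies the sparse rows of $(A,B)$ from one open-loop trajectory of logarithmic length. No stabilizing controller and no controllability condition are required.

\subsection{Conclusions}

For bounded sparsity and bounded powers, identification from $O(\log d)$ observations is possible in nearly quadratic time without any mixing, whereas the standard $\ell_1$ estimators need polynomially many observations. Our proof uses Gaussian noise and the zero initial state. It does not cover non-trivial Jordan blocks on the unit circle, whose powers are unbounded. Whether the sample size and the running time can both be polynomial in $s$ remains open.

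\section{Proofs}

We take $C_0$ so large that $W$ exceeds any fixed polynomial in $s$ and $K$ occurring below. We use Gaussian concentration in the following form: if $g$ is a standard Gaussian vector and $F$ is $\Lambda$-Lipschitz, then $P(F(g)-EF(g)\geq t)\leq\exp(-t^2/(2\Lambda^2))$ for $t>0$ (Boucheron et al., 2013, Theorem 5.6). The number of filters is at most
\begin{equation}\label{eq.count}
(d+1)\big(d(2Km^2+1)\big)^s\leq\exp(WL).
\end{equation}

By \eqref{eq.ass}, $\|A^t\|\leq K^{1+t/n}$ for all $t\geq0$. Since $(\log K)/n\leq0.1/m$, this gives $\|(\gamma A)^t\|\leq K\exp(-0.9t/m)$. Thus $R(z)=(I-zA)^{-1}=\sum_{t\geq0}(zA)^t$ is analytic in a neighborhood of $\{|z|\leq\gamma\}$, and
\begin{equation}\label{eq.R}
\|R(z)\|\leq2Km\ \ \text{if }|z|\leq\gamma,\qquad\|R(z)\|\leq2K/\rho\ \ \text{if }|z|=\gamma e^{-\rho},\ 0<\rho\leq1.
\end{equation}
For $|z|=\gamma$ write $R(z\omega^k)=\sum_{r=0}^{m-1}\omega^{kr}B_r$, where $B_r=\sum_{l\geq0}(zA)^{r+lm}$ has norm at most $2K$. The discrete Parseval identity gives, for every row vector $y$,
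\begin{equation}\label{eq.Rsum}
\sum_{k=0}^{m-1}\|yR(z\omega^k)\|^2=m\sum_{r=0}^{m-1}\|yB_r\|^2\leq4K^2m^2\|y\|^2.
\end{equation}

For a filter $p=u-zv$ put $w=A^\top u-v$ and define the row vectors
\[
y_p(z)=zw^\top R(z),\qquad h_p(z)=p(z)^\top R(z)\Sigma^{1/2}=(u^\top+y_p(z))\Sigma^{1/2}.
\]
The last equality follows from $R(z)=I+zAR(z)$. Let $\sigma_p(z)=\|h_p(z)\|$. The identity $zR(z)-z'R(z')=(z-z')R(z')R(z)$ yields
\begin{equation}\label{eq.res}
y_p(z)=y_p(z')\big(I+(z/z'-1)R(z)\big),\qquad z'\neq0.
\end{equation}

Finally, let $g_t=\Sigma^{-1/2}\eps_t$ and $g=(g_1,\dots,g_n)$, a standard Gaussian vector in $\mathbb R^{nd}$. Put
\[
\eta_g(z)=\Sigma^{-1/2}(I-zA)x(z),\qquad\text{so that}\qquad x_p(z)=h_p(z)\eta_g(z).
\]
The map $g\mapsto\eta_g(z)$ is linear, and we extend it to complex $g$. We write $x_p(z)=\sigma_p(z)\xi_p(z)$, where $\xi_p(z)$ is the product of a deterministic unit row vector and $\eta_g(z)$. If $\sigma_p(z)=0$, this unit vector is arbitrary.

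A family $(f_z)_{z\in\cZ}$ of real functions of $g$ is called \emph{$\Lambda$-regular} if
\[
|f_z(g)-f_z(g')|\leq\Lambda\Big(\sum_{j=0}^{W-1}\|\eta_{g-g'}(z\omega^j)\|^2\Big)^{1/2}\qquad\text{for all }z,g,g'.
\]

\begin{lem}\label{lem.noise}
Let $z\in\cZ$ and let $p$ be a filter.
\begin{enumerate}
\item[(a)] The variable $\xi=\xi_p(z)$ satisfies $|E|\xi|^2-1|\leq W^{-2}$, $E|\xi|\geq1/2$, $E|\xi|^4\leq4$, and $P(|\xi|\leq r)\leq2r$ for $r>0$.
\item[(b)] For all row vectors $y_0,\dots,y_{W-1}$ and all complex $g$,
\[
\Big|\sum_jy_j\eta_g(z\omega^j)\Big|\leq2\Big(\sum_j\|y_j\|^2\Big)^{1/2}\|g\|.
\]
\item[(c)] If $(f_z)$ is $\Lambda$-regular, then $P(|\av f-E\av f|>\Lambda W^{-15})\leq\pi_0:=2\exp(-W^3L/8)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c=\sqrt{1-\gamma^2}\leq\sqrt{2/m}$. By \eqref{eq.model},
\[
(I-zA)\sum_{t\leq T}z^{t-1}X_t=\sum_{t\leq T}z^{t-1}\eps_t-z^TAX_T.
\]
Hence $\eta_g=\eta^{(1)}-\eta^{(2)}$, where
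\[
\eta^{(1)}(z)=c\sum_{t=1}^n\nu_tz^{t-1}g_t,\qquad\eta^{(2)}(z)=\frac cN\sum_{T=N+1}^nz^T\Sigma^{-1/2}AX_T.
\]
Here $0\leq\nu_t\leq1$, and $\nu_t=1$ for $t\leq N$. By \eqref{eq.ass}, $\|\Sigma^{-1/2}AX_T\|\leq K^2\sqrt n\|g\|$. For $T>N$ it follows that
\[
c\gamma^T\|\Sigma^{-1/2}AX_T\|\leq\kappa\|g\|,\qquad\kappa:=2K^2\sqrt We^{-W}\leq W^{-3}.
\]
In particular $\|\eta^{(2)}(z)\|\leq\kappa\|g\|$.

(a) The contribution of $\eta^{(1)}$ to $\xi$ has second moment $c^2\sum_t\nu_t^2\gamma^{2(t-1)}\in[1-e^{-2W},1]$. That of $\eta^{(2)}$ has second moment at most $\kappa^2$. This proves the first claim. The real and imaginary parts of $\xi$ are centered and jointly Gaussian, so $E|\xi|^4\leq3(E|\xi|^2)^2\leq4$. One of them has standard deviation at least $0.7$, which gives the other two claims.

(b) The sequence $\|\sum_j\omega^{jt}y_j\|^2$ has period $m$ in $t$, and its sum over a period is $m\sum_j\|y_j\|^2$. The linear functional $g\mapsto\sum_jy_j\eta^{(1)}(z\omega^j)$ therefore has squared norm at most
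\[
c^2\sum_{t\geq0}\gamma^{2t}\Big\|\sum_j\omega^{jt}y_j\Big\|^2\leq\frac2{1-e^{-2}}\sum_j\|y_j\|^2.
\]
The functional coming from $\eta^{(2)}$ has norm at most $\kappa\sqrt W(\sum_j\|y_j\|^2)^{1/2}$. Adding the two norms proves (b).

(c) Since $n\leq m^3$, Parseval's identity on $\cZ$ gives $\av{\|\eta^{(1)}\|^2}\leq c^2\|g\|^2$ and $\av{\|\eta^{(2)}\|^2}\leq\kappa^2\|g\|^2/N$. Thus $\av{\|\eta_g\|^2}\leq4\|g\|^2/m$. The set $\cZ$ is invariant under multiplication by $\omega$. By Cauchy--Schwarz, $\av f$ is therefore a $2\Lambda\sqrt{W/m}$-Lipschitz function of $g$. Gaussian concentration bounds the probability by $2\exp(-m/(8W^{31}))\leq\pi_0$.
\end{proof}

\begin{lem}\label{lem.peak}
Let $\theta=15K^2/\log W$. For every filter $p$ and every $z\in\cZ$, the vector $\sigma=(\sigma_p(z\omega^j))_{0\leq j<W}$ satisfies
\[
\|\sigma\|\leq\theta(\|\sigma\|_1+2W).
\]
\end{lem}

\begin{proof}
Let $y_j=y_p(z\omega^j)$ and $\tau_j=\|y_j\Sigma^{1/2}\|$. Then $\tau_j\leq\|y_j\|\leq K\tau_j$ and $|\sigma_j-\tau_j|\leq1$. By \eqref{eq.res},
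\[
\|y_k\|\leq\|y_j\|+\frac{2\pi|k-j|}m\|y_jR(z\omega^k)\|.
\]
Divide by $1+|k-j|$, take the Euclidean norm over $0\leq k<W$ and apply \eqref{eq.Rsum}. This gives
\[
\Big(\sum_k\frac{\tau_k^2}{(1+|k-j|)^2}\Big)^{1/2}\leq(2+4\pi K)\|y_j\|\leq15K^2\tau_j.
\]
By Cauchy--Schwarz, $\sum_k\tau_k^2/(1+|k-j|)\leq15K^2\tau_j\|\tau\|$. For every $k$ we have $\sum_{j=0}^{W-1}(1+|k-j|)^{-1}\geq\log W$. Summing over $j$ thus gives $\|\tau\|^2\log W\leq15K^2\|\tau\|_1\|\tau\|$, that is, $\|\tau\|\leq\theta\|\tau\|_1$. Finally,
\[
\|\sigma\|\leq\|\tau\|+\sqrt W\leq\theta(\|\sigma\|_1+W)+\sqrt W,
\]
and $\sqrt W\leq\theta W$.
\end{proof}

\begin{lem}\label{lem.ident}
Let $p=e_i-zv$ be a filter with $\av{\min(\sigma_p^2,W^2)}\leq\Sigma_{ii}+3/W$. Then $\|v-a_i\|\leq\alpha$.
\end{lem}

\begin{proof}
Here $w=a_i-v$ and $\|w\|\leq2K$. The first two Taylor coefficients of $h=h_p$ are $h^{(0)}=e_i^\top\Sigma^{1/2}$ and $h^{(1)}=w^\top\Sigma^{1/2}$. By \eqref{eq.R} and \eqref{eq.res}, $\|h(z)-h(z')\|\leq8K^3m^2|z-z'|$ on the circle of radius $\gamma$. Replacing the average over $\cZ$ by an integral therefore costs at most $32\pi K^3W/m\leq1/W$. Hence
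\[
J:=\frac1{2\pi}\int_0^{2\pi}\min\big(\|h(\gamma e^{\im\phi})\|^2,W^2\big)\,d\phi\leq\Sigma_{ii}+4/W\leq2.
\]

Let $G$ be the closed set of angles at which $\|h(\gamma e^{\im\phi})\|\leq W$. Its complement occupies a fraction at most $2/W^2$ of the circle. Let $\rho(\phi)$ be the angular distance from $\phi$ to $G$. This function is $1$-Lipschitz and at most $1/2$. Consider the contour
\[
\zeta(\phi)=\gamma\exp(\im\phi-\rho(\phi)),
\]
which follows the circle on $G$ and moves inside it elsewhere. This is the classical sawtooth construction of Privalov; see Koosis (1998).

Let $\phi\notin G$, let $\phi'\in G$ be a nearest angle, and put $z'=\gamma e^{\im\phi'}$. Then $|\zeta/z'-1|\leq\sqrt2\rho$ and $\|y_p(z')\|\leq K(W+1)$. By \eqref{eq.R} and \eqref{eq.res},
\[
\|h(\zeta)\|\leq1+K(W+1)(1+2\sqrt2K)\leq9K^2W.
\]
The contour is rectifiable and winds once around the origin. For $k=0,1$, Cauchy's formula gives
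\[
\gamma^kh^{(k)}=\frac1{2\pi}\int_0^{2\pi}h(\zeta(\phi))\,e^{-\im k\phi+k\rho(\phi)}\,(1+\im\rho'(\phi))\,d\phi.
\]
Both $\rho$ and $\rho'$ vanish almost everywhere on $G$. Off $G$ the integrand has norm at most $25K^2W$. Consequently the vectors $b_k=(2\pi)^{-1}\int_Gh(\gamma e^{\im\phi})e^{-\im k\phi}\,d\phi$ satisfy
\[
\|b_k-\gamma^kh^{(k)}\|\leq50K^2/W,\qquad k=0,1.
\]

Bessel's inequality for $h\mathbf 1_G$ gives $\|b_0\|^2+\|b_1\|^2\leq J$. Since $\|h^{(0)}\|^2=\Sigma_{ii}\leq1$, we have $\|b_0\|^2\geq\Sigma_{ii}-100K^2/W$. Thus $\|b_1\|^2\leq104K^2/W$, and
\[
\|w\|\leq K\|h^{(1)}\|\leq\frac K\gamma\Big(\|b_1\|+\frac{50K^2}W\Big)\leq\frac{12K^2}{\sqrt W}\leq\alpha.\qedhere
\]
\end{proof}

To bound the size of $\cC$, call two coordinates $j,j'$ \emph{adjacent} if $|\operatorname{Cov}(X_{t,j},X_{t',j'})|\geq n^{-3}$ for some $t,t'\leq n$. This graph is deterministic and is used only in the analysis. Every coordinate is adjacent to itself. Each of the $n^2$ matrices $\operatorname{Cov}(X_t,X_{t'})$ has norm at most $K^2n$, so each of its rows has at most $K^4n^8$ entries of modulus at least $n^{-3}$. All degrees are therefore at most $K^4n^{10}\leq n^{11}$.

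\begin{lem}\label{lem.sound}
With probability at least $1-\delta/2$, every flagged pair $(p,q)$ has a coordinate in the support of $p$ which is adjacent to a coordinate in the support of $q$.
\end{lem}

\begin{proof}
A pair containing the zero filter is never flagged. Fix non-zero filters $p,q$ whose supports $U,V$ have no adjacent coordinates between them. In particular $U$ and $V$ are disjoint.

\emph{Reduction to independence.} Let $X_U$ and $X_V$ be the trajectories restricted to $U$ and $V$, and let $P_\otimes$ be the product of their laws. The linear map from the whole trajectory to $(\eps_t)_{t\leq n}$ has norm at most $2K$. Hence the covariance matrices of $X_U$ and $X_V$ are at least $I/(4K^4)$. The canonical correlations $r_k$ between them thus satisfy
\[
\sum_kr_k^2\leq(4K^4)^2\,\big(n(s+1)\big)^2\,n^{-6}\leq1/2.
\]
In canonical coordinates the joint law is a product of bivariate normal laws and unpaired standard normal laws. Its density relative to $P_\otimes$ has second moment $\prod_k(1-r_k^2)^{-1}\leq2$. By Cauchy--Schwarz,
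\begin{equation}\label{eq.change}
P(\text{flagged})\leq\big(2P_\otimes(\text{flagged})\big)^{1/2}.
\end{equation}
We realize $P_\otimes$ by generating $X_U$ from $g$ and $X_V$ from an independent copy of $g$, and we condition on this copy. All values $x_q(z)$ are then constants.

\emph{The alarms.} Fix $z$, and let $a$ and $b$ be the blocks of $p$ and $q$. Let $\sigma$ be as in Lemma~\ref{lem.peak} and put
\[
S_z=\|\sigma\|_1+2W,\qquad F_z=\Big|\sum_ja_j\overline{\sgn b_j}\Big|-\frac{\|a\|_1+W}{2s}.
\]
An alarm means $F_z\geq0$. By Lemma~\ref{lem.noise}(b), both $|\sum_ja_j\overline{\sgn b_j}|$ and $\|a\|_1=\max_{|c_j|\leq1}|\sum_jc_ja_j|$ are $2\|\sigma\|$-Lipschitz in $g$. The former has mean at most $2\|\sigma\|$. By Lemma~\ref{lem.noise}(a), $E\|a\|_1+W\geq S_z/2$. Lemma~\ref{lem.peak} now shows that $F_z$ is $3\theta S_z$-Lipschitz and that
\[
EF_z\leq2\theta S_z-\frac{S_z}{4s}\leq-\frac{3S_z}{16s},
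\]
where we used $\theta\leq1/(32s)$. Since $\log W\geq C_0s^2K^4$,
\[
P\Big(F_z\geq-\frac{S_z}{8s}\Big)\leq\exp\Big(-\frac1{4608\,s^2\theta^2}\Big)=\exp\Big(-\frac{(\log W)^2}{4608\cdot225\,s^2K^4}\Big)\leq W^{-8}.
\]
The function $f_z=\min\{1,(1+8sF_z/S_z)_+\}$ dominates the indicator of an alarm and has mean at most $W^{-8}$. Moreover,
\[
|F_z(g)-F_z(g')|\leq\frac32\sum_j\sigma_j\|\eta_{g-g'}(z\omega^j)\|\leq\frac32\theta S_z\Big(\sum_j\|\eta_{g-g'}(z\omega^j)\|^2\Big)^{1/2}.
\]
As $12s\theta\leq1$, the family $(f_z)$ is $1$-regular. By Lemma~\ref{lem.noise}(c), the fraction of alarms is at most $W^{-8}+W^{-15}\leq W^{-6}$, except with probability $\pi_0$.

\emph{The clipped correlation.} Let $\sigma'=\min(\sigma_p,W^9)$. The numbers $\chi(\sigma_p\xi_p)$ and $\chi(\sigma'\xi_p)$ are non-negative multiples of $\xi_p$, and their moduli differ by at most $(W^2-W^9|\xi_p|)_+$. Therefore
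\[
\re\chi(x_p)\overline{\chi(x_q)}\ \geq\ \tilde f_z:=\re\chi(\sigma'\xi_p)\overline{\chi(x_q)}-W^2(W^2-W^9|\xi_p|)_+.
\]
Since $\chi$ is $1$-Lipschitz, $(\tilde f_z)$ is $2W^{11}$-regular. Its first term is odd in $g$ and has mean zero. By Lemma~\ref{lem.noise}(a),
\[
E\tilde f_z\geq-W^4P(|\xi_p|\leq W^{-7})\geq-2W^{-3}.
\]
Hence $\av{\tilde f}\geq-2W^{-3}-2W^{-4}\geq-W^{-2}$, except with probability $\pi_0$.

We have shown $P_\otimes(\text{flagged})\leq2\pi_0$. By \eqref{eq.count} and \eqref{eq.change}, the probability that some such pair is flagged is at most $2\exp(2WL)\sqrt{\pi_0}\leq\delta/2$.
\end{proof}

For a row with $\|a_i\|_0\leq s$, let $v_i^*$ be the grid vector obtained by rounding the entries of $a_i$ toward zero. Put $p_i^*=e_i-zv_i^*$.

\begin{lem}\label{lem.loss}
With probability at least $1-\delta/2$, the following hold for all filters $p$ and all $i$ with $\|a_i\|_0\leq s$:
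\begin{align}
\ell(p)&\geq(1-5W^{-2})\av{\min(\sigma_p^2,W^2)}-2W^{-12},\label{eq.low}\\
\ell(p_i^*)&\leq\Sigma_{ii}+1/W,\label{eq.up}\\
\av{\mathbf 1\{|x_{p_i^*}|>W/3\}}&\leq2W^{-8}.\label{eq.tail}
\end{align}
\end{lem}

\begin{proof}
We have $|\chi(x_p)|^2\geq\min(\sigma_p^2,W^2)\min(|\xi_p|^2,W^2)$, and the right side is $2W^3$-regular. By Lemma~\ref{lem.noise}(a),
\[
E\min(|\xi_p|^2,W^2)\geq E|\xi_p|^2-W^{-2}E|\xi_p|^4\geq1-5W^{-2}.
\]

Next, $\|a_i-v_i^*\|\leq\sqrt s/m^2$. By \eqref{eq.R},
\[
\sigma_{p_i^*}\leq\sqrt{\Sigma_{ii}}+2K\sqrt s/m\leq\sqrt{\Sigma_{ii}}+W^{-2}\leq2.
\]
Thus $|\chi(x_{p_i^*})|^2$ is $4W^2$-regular and has mean at most $\Sigma_{ii}+5W^{-2}$. The function $(|x_{p_i^*}|-W/4)_+$ is $2$-regular and dominates the indicator in \eqref{eq.tail}. By the Gaussian tail bound its mean is at most $W^{-8}$.

Apply Lemma~\ref{lem.noise}(c) to these three families. By \eqref{eq.count}, the total failure probability is at most $3\exp(WL)\pi_0\leq\delta/2$.
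\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The bound on the sample size follows from $n\leq4W^{35}L$. Computing \eqref{eq.x} takes $dn^{O(1)}$ operations. A set of size at most $s+1$ supports $n^{O(s)}$ filters, and evaluating \eqref{eq.flag} or $\ell$ takes $n^{O(1)}$ operations. Each pair of sets in $\cC$ needs to be examined only once. The stopping rule therefore limits the total cost to $d^2n^{O(s)}$.

From now on we work on the events of Lemmas~\ref{lem.sound} and~\ref{lem.loss}. By Lemma~\ref{lem.sound} and induction, every member of $\cC$ is connected in the adjacency graph. A connected set of size at most $s+1$ is the set of vertices visited by some walk of length $2s$, with loops allowed. Hence $|\cC|\leq dn^{22s}$, and the first step is not stopped early.

Fix $i$ with $\|a_i\|_0\leq s$. Partition $\{i\}\cup\supp a_i$ into singletons, and merge two linked parts for as long as this is possible. Every part obtained belongs to $\cC$. We end with parts $U_0,\dots,U_r$, where $r\leq s$, $i\in U_0$, and no two parts are linked. Let $v^{(k)}$ be the restriction of $v_i^*$ to $U_k$, and define the filters
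\[
p_0=e_i-zv^{(0)},\qquad p_k=-zv^{(k)},\quad1\leq k\leq r.
\]
Their sum is $p_i^*$, and no pair $(p_k,p_{k'})$ with $k\neq k'$ is flagged. We show that $p_0$ alone has nearly optimal loss.

Call $z\in\cZ$ \emph{good} if it is an alarm for none of these pairs and all entries of the block of $p_i^*$ at $z$ have modulus at most $W/3$. By \eqref{eq.flag} and \eqref{eq.tail}, the fraction of points which are not good is at most
\[
s(s+1)W^{-6}+2W^{-7}\leq3s^2W^{-6}.
\]

Let $z$ be good. Among the blocks of $p_0,\dots,p_r$ at $z$, let $b$ have the largest $\ell_1$ norm. Write $b$ as the block of $p_i^*$ minus the other $r$ blocks. Since \eqref{eq.alarm} fails for each of them,
\[
\|b\|_1=\sum_jb_j\overline{\sgn b_j}\leq\frac{W^2}3+s\cdot\frac{\|b\|_1+W}{2s}.
\]
It follows that $\|b\|_1\leq2W^2/3+W\leq W^2$. Thus none of $x_{p_0}(z),\dots,x_{p_r}(z),x_{p_i^*}(z)$ is changed by clipping. The inequality $|x+x'|^2\geq|x|^2+2\re x\overline{x'}$ gives, at every good point,
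\[
|\chi(x_{p_0})|^2\leq|\chi(x_{p_i^*})|^2-2\sum_{k=1}^r\re\chi(x_{p_0})\overline{\chi(x_{p_k})}.
\]
At any other point the left side exceeds the right side by at most $3sW^4$. We average over $\cZ$ and use \eqref{eq.up} and the failure of the second condition in \eqref{eq.flag}. This yields
\[
\ell(p_0)\leq\Sigma_{ii}+W^{-1}+2sW^{-2}+9s^3W^{-2}\leq\Sigma_{ii}+2/W.
\]

The vector $v^{(0)}$ is a candidate in the second step, because $U_0\in\cC$. Hence $\hat p=e_i-z\hat a_i$ satisfies $\ell(\hat p)\leq\Sigma_{ii}+2/W$. By \eqref{eq.low}, $\av{\min(\sigma_{\hat p}^2,W^2)}\leq\Sigma_{ii}+3/W$. Lemma~\ref{lem.ident} gives $\|\hat a_i-a_i\|\leq\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.thr}]
All entries of $\hat A-A$ have modulus at most $\alpha$. Hence $\tilde A_{ij}=0$ if $A_{ij}=0$, and $\tilde A_{ij}\neq0$ if $|A_{ij}|>2\alpha$. This proves (i). Moreover $|\tilde A_{ij}-A_{ij}|\leq2\alpha$ for all $i,j$. Under the assumption of (ii), all absolute row and column sums of $\tilde A-A$ are therefore at most $2s\alpha$. The Riesz--Thorin theorem gives the bound for every $l$.
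\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lasso}]
We represent $X_{t,2}-X_{t,3}$ through coordinates of the delay line, with coefficients of small $\ell_1$ norm. The underlying fact, that the convex hull of many Gaussian vectors is large, goes back to Gluskin (1989). We derive what is needed from the theorem of Wendel (1962). It states that the convex hull of $M$ independent standard Gaussian vectors in $\mathbb R^k$ misses the origin with probability $2^{1-M}\sum_{l=0}^{k-1}\binom{M-1}l$. All limits below are for $d\to\infty$, uniformly in the stated range of $n$.

Let $\mathcal J=\{4+n,4+2n,\dots\}\cap[4,d-n]$. For large $d$ we have $|\mathcal J|\geq d^{0.8}$. For $j\in\mathcal J$ and $1\leq t\leq n$,
\[
X_{t,j}=\sum_{u=1}^t\eps_{u,j+t-u}.
\]
Distinct pairs $(t,j)$ have distinct sums $t+j$ and so involve disjoint sets of noise variables. The vectors $G_j=(X_{t,j}/\sqrt t)_{t\leq n}$, $j\in\mathcal J$, are thus independent and standard Gaussian. They are also independent of
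\[
b=\big((X_{t,2}-X_{t,3})/\sqrt t\big)_{t\leq n}=\big((\eps_{t,2}-\eps_{t,3})/\sqrt t\big)_{t\leq n}.
\]
Since $E\|b\|^2\leq2(1+\log n)$, Markov's inequality gives $\|b\|^2\leq40(1+\log n)\leq(\log d)/25$ with probability at least $0.95$, for large $d$.

Condition on $b$, and select those $j\in\mathcal J$ for which $G_j^\top b/\|b\|\geq\sqrt{\log d}$. Each index is selected independently with probability at least $d^{-0.55}$. With probability tending to one, at least $d^{0.2}\geq4n$ indices are selected. The components of the selected vectors orthogonal to $b$ are independent standard Gaussian vectors in dimension $n-1$. By Wendel's theorem, some convex combination of these components vanishes with probability tending to one.

The same combination of the $G_j$ equals $cb/\|b\|$ for some $c\geq\sqrt{\log d}$. Rescaling gives a vector $v$ supported in $\mathcal J$ such that
\[
v^\top X_t=X_{t,2}-X_{t,3}\quad\text{for all }t\leq n,\qquad\|v\|_1\leq\|b\|/\sqrt{\log d}\leq1/5.
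\]

We next check that $\mu_j\leq4(\mu_2+\mu_3)$ for all $j\in\mathcal J$. This is clear for unit weights. For the standardized weights, Gaussian concentration gives
\[
\mu_j\leq\sqrt n\|G_j\|\leq\sqrt n\big(\sqrt n+2\sqrt{\log d}\big)\leq3n
\]
for all $j\in\mathcal J$, with probability at least $1-1/d$. The variables $X_{t,2}$, $t\leq n$, are independent with variances $(t+1)/2$. Thus $\mu_2/n\to1/2$ in probability, and likewise $\mu_3/n\to1/2$. The required inequality therefore holds with probability tending to one.

For large $d$ all these events hold together with probability at least $0.9$. On their intersection, suppose that $\hat\beta_2>0>\hat\beta_3$, and let $\tau=\min(\hat\beta_2,-\hat\beta_3)$. The vector $\hat\beta-\tau(e_2-e_3)+\tau v$ has the same fitted values as $\hat\beta$. Its weighted $\ell_1$ norm is smaller by at least $\tau(\mu_2+\mu_3)/5$, so $\hat\beta$ is not $\ell_1$-minimal. The assertion on the error follows from $a_1=(e_2-e_3)/\sqrt2$.
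\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Annals of Statistics}, 43.

Bento, J., Ibrahimi, M. and Montanari, A. (2010). Learning networks of stochastic differential equations. \emph{NIPS}.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Annals of Statistics}, 36.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. \emph{STOC}.

Faradonbeh, M. K. S., Tewari, A. and Michailidis, G. (2018). Finite time identification in unstable linear systems. \emph{Automatica}, 96.

Fattahi, S., Matni, N. and Sojoudi, S. (2019). Learning sparse dynamical systems from a single sample trajectory. arXiv:1904.09396.

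Fattahi, S. and Sojoudi, S. (2018). Sample complexity of sparse system identification problem. arXiv:1803.07753.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Mathematics of the USSR-Sbornik}, 64.

Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. \emph{Journal of Machine Learning Research}, 16.

Iakovidis, G. and Pensia, A. (2026). Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{Journal of Machine Learning Research}, 15.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. \emph{NeurIPS}.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. \emph{Journal of Econometrics}, 186.

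Koosis, P. (1998). \emph{Introduction to $H_p$ Spaces}, second edition. Cambridge University Press.

Krampe, J. and Paparoditis, E. (2020). Statistical estimation of high-dimensional vector autoregressive models. arXiv preprint.

Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. \emph{Journal of Econometrics}, 242.

Phillips, P. C. B. (1986). Understanding spurious regressions in econometrics. \emph{Journal of Econometrics}, 33.

Ruwanpathirana, A. K., Tyagi, H. and Wang, S. G. W. (2026). Learning structured linear dynamical systems from missing observations. arXiv:2610.11869.

Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. \emph{ICML}.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}.

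Wendel, J. G. (1962). A problem in geometric probability. \emph{Mathematica Scandinavica}, 11.

Ziemann, I., Tsiamis, A., Lee, B., Jedra, Y., Matni, N. and Pappas, G. J. (2023). A tutorial on the non-asymptotic theory of system identification. \emph{IEEE Conference on Decision and Control}.

\endgroup
\end{document}
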